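\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{\bf Exact Residuals for Regression Models with Semicontinuous Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a continuous outcome, the probability integral transforms of the true
regression model are independent and uniform, so one reference distribution
serves every diagnostic. A point mass at zero destroys this property, and
it is usually restored by adding random noise. We show that no noise is needed.
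Multiplying the Cox-Snell residuals along each run of zeros, up to and including
the next positive outcome, gives exactly independent uniform variables. They
determine the data, and no almost everywhere differentiable rule produces more
of them. When parameters are estimated from the same sample, a recursive
version gives up one residual per parameter, and the joint law of the rest
converges in total variation to that of independent uniform variables.
Comparing consecutive residuals then yields a QQ plot that has the classical
Kolmogorov limit under the model and converges to the diagonal if and only if
the model is correct. Comparing with more neighbors approaches the
Neyman-Pearson envelope at every fixed alternative.
\end{abstract}

\section{Introduction}\label{sec:intro}

Insurance claims, medical spending and rainfall totals are often exactly zero
and are otherwise continuously distributed. Such semicontinuous outcomes are
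usually analyzed with Tobit, Tweedie or two-part regression, and the fit is
checked by plotting residuals. For continuous outcomes the benchmark is clear.
The Cox-Snell residuals $F(Y_i|\X_i)$ of the true conditional distribution
function \citep{cox} are independent and uniform, whatever the covariates, and
the same holds sequentially for dependent data \citep{rosenblatt}.

An atom at zero removes this benchmark. Jittering restores it
\citep{dunn,brockwell}, but the verdict then depends on a random seed. Averaging
over the jitter \citep{czado,kheifets} leaves a curve whose null distribution
depends on the model. \citet{yang} obtained residuals without jittering through
a second probability integral transform,
\begin{equation}\label{eq:yang}
\frac{\hat F(Y_i|\X_i)}{n}\sum_{j=1}^n 1\{\hat p_0(\X_j)\le \hat F(Y_i|\X_i)\},
\end{equation}
where $p_0$ is the probability of zero. If the model is correct and regular and
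$p_0(\X)$ has a bounded density, each of these approaches a uniform variable at
the rate $n^{-1/2}$. \citet{resin} relate the double transform to other notions
of calibration.

Three parts of the problem remain. First, the residuals \eqref{eq:yang} are
uniform only on average over the covariates, and jointly they are far from a
uniform sample. Second, estimation moves a QQ plot by as much as sampling error
does, so the in-sample plot has no universal reference distribution. Third, a
wrong model can give a straight plot. Suppose that the model uses only $X_1$,
that $X_2$ is an independent random sign, and that the true probability of zero
is
\begin{equation}\label{eq:blind}
p_0(X_1)+X_2\,p_0(X_1)\{1-p_0(X_1)\},
\end{equation}
with the positive part specified correctly. A modeled probability of $1/2$ is then
really $1/4$ or $3/4$. Yet $(X_1,Y)$ follows the model, so both
\eqref{eq:yang} and the jittered residuals have precisely their null
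distributions.

We resolve all three points without randomization. Let $K$ be the number of
positive outcomes and $q$ the number of parameters.
\begin{enumerate}[(i)]
\item For a given predictive model, the data can be recoded without loss as the
first $K$ terms of an independent uniform sequence. This count is optimal
(Theorem \ref{thm:exact}).
\item For a regular parametric model fitted to the same data, $K-q$ residuals
have this property up to a vanishing error in total variation (Theorem
\ref{thm:fit}). The error cannot in general be made zero without losing power
(Proposition \ref{prop:basu}).
\item A QQ plot built from these residuals detects every fixed alternative,
with no smoothness condition on the alternative. Its departure from the
diagonal can be brought arbitrarily close to the largest possible for
sequential residuals (Theorem \ref{thm:power}).
\end{enumerate}

Several earlier ideas enter the construction. The product in (i) is a form of
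arithmetic coding \citep{rissanen}. On the logarithmic scale it is a time change
of the kind used for censored lifetimes \citep{barlow,arjas} and, with added
noise, for binary spike trains \citep{haslinger}. Result (ii) is modeled on the
independent residuals of the normal linear model \citep{theil,brown}. These
were extended to continuous models with a suitable sufficient statistic by
\citet{oreilly}. For general parametric models, the martingale transform
\citep{khmaladze,bai,delgado} gives a distribution-free weak limit for an
empirical process. Convergence in total variation is much stronger, since it
calibrates every function of the residuals at once. We do not know of such a
result for general regression models even with continuous outcomes. Our proof
borrows the perturbed maximum likelihood estimator and its change of variables
from \citet{barber}, who use them to simulate approximate copies of the data.
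Result (iii) combines a comparison of neighbors, as in \citet{azadkia}, with the
circular distance of \citet{watson} and the density ordinate transform of
\citet{box}.

Section \ref{sec:resid} defines the residuals and gives their null properties.
Section \ref{sec:mis} treats misspecified models, and Section \ref{sec:conc}
discusses scope and limitations. Assumptions and proofs are in the appendix.

\section{Run Residuals for Semicontinuous Outcomes}\label{sec:resid}

Arrange the observations in any order that does not depend on the outcomes, for
example by time or by covariates. Let $\cF_0$ contain the covariates, and let
$\cF_i=\sigma(\cF_0,Y_1,\ldots,Y_i)$. A predictive model assigns to $Y_i$ an
$\cF_{i-1}$-measurable distribution function
$$F_i(y)=p_i+(1-p_i)G_i(y),\qquad y\ge0,$$
where $G_i$ has a density on $(0,\infty)$. In ordinary regression,
$F_i=F(\cdot|\X_i)$.

The jittered residual of a zero is $p_iW$, where $W$ is uniform and independent
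of the outcomes seen so far. The residual of the next observation is such a
variable. We therefore define, backwards in $i$,
\begin{equation}\label{eq:rec}
r_i=\begin{cases}F_i(Y_i),&Y_i>0,\\ p_i\,r_{i+1},&Y_i=0.\end{cases}
\end{equation}
Let $\tau_1<\cdots<\tau_K$ be the positions of the positive outcomes, with
$\tau_0=0$. The $k$th \emph{run} consists of observations
$\tau_{k-1}+1,\ldots,\tau_k$, and its \emph{run residual} is
\begin{equation}\label{eq:run}
R_k=r_{\tau_{k-1}+1}=\prod_{i=\tau_{k-1}+1}^{\tau_k}F_i(Y_i).
\end{equation}
For instance, two zeros with fitted probabilities $0.6$ and $0.5$, followed by a
positive outcome with Cox-Snell residual $0.9$, give the run residual $0.27$.

To state results for a list of random length, we append independent uniform
outcomes $Y_{n+1},Y_{n+2},\ldots$, with $F_i(y)=y$ on $[0,1]$. This defines $r_i$
and $R_k$ for all $i$ and $k$. The appended outcomes play no part in computing
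$R_1,\ldots,R_K$.

\subsection{Evaluation of Predictive Distributions}

We begin with a model that is given in advance, as in out-of-sample validation.
For fixed covariates, call a statistic \emph{regular} if, for each pattern of
zeros, it is differentiable at almost every value of the positive amounts. Some
such condition is needed to count residuals, because the digits of one amount
can be split into arbitrarily many uniform variables.

\begin{theorem}\label{thm:exact}
Suppose that $F_i$ is the conditional distribution function of $Y_i$ given
$\cF_{i-1}$.
\begin{enumerate}[(a)]
\item Each $r_i$ is uniform and independent of $\cF_{i-1}$. The variables
$R_1,R_2,\ldots$ are independent, uniform, and independent of $\cF_0$.
\item Almost surely, $\cF_0$ and the list $(R_1,\ldots,R_K)$ determine
$Y_1,\ldots,Y_n$.
\item Fix the covariates and let the outcomes be independent. For every $k$, the
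smallest total variation distance between the law of a regular statistic in
$\mathbb R^k$ and the uniform law on $[0,1]^k$ is $\Pr(K<k)$. It is attained by
$(R_1,\ldots,R_k)$, with entries beyond the $K$th set to zero.
\end{enumerate}
\end{theorem}

Parts (a) and (b) require neither continuous covariates nor independent
outcomes. Part (c) shows that any $n$ regular residuals, including
\eqref{eq:yang} for a given model, are at distance at least
$1-\prod_i(1-p_i)$ from a uniform sample.

The length $K$ is not independent of the residuals. For independent outcomes
this can be removed by conditioning. Let $b_i(k)$ be the model probability of
exactly $k$ positive outcomes among $Y_i,\ldots,Y_n$, so that
$b_i(k)=p_ib_{i+1}(k)+(1-p_i)b_{i+1}(k-1)$, and let $k_i$ be the observed number.
Replace $p_i$ in $F_i$ by $p_ib_{i+1}(k_i)/b_i(k_i)$. This is the probability of zero
given the past and $K$, so Theorem \ref{thm:exact}(a) applies with $K$ included
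in $\cF_0$. Given $K$, the resulting residuals are exactly a uniform sample of
size $K$. Every classical QQ band and uniformity test then has its exact
finite-sample level.

\subsection{In-Sample Validation}\label{sec:fit}

Now consider a family $F_\theta(y|\x)$, $\theta\in\Theta\subset\mathbb R^q$, with
positive part $G_\theta$. Let $\ell_i(\theta)$ and $I_i(\theta)$ be the
log-likelihood and Fisher information of observation $i$ given $\X_i$. Dots
denote derivatives in $\theta$. Choose $m=m_n$ and $\rho=\rho_n$ with
\begin{equation}\label{eq:tune}
m/n\to0,\qquad m\rho/\sqrt n\to\infty,\qquad n\rho^3\to0,
\end{equation}
for example $m=n^{9/10}$ and $\rho=n^{-3/8}$. When $K>q$, proceed as follows.
\begin{enumerate}
\item Set aside the first $q$ runs, and let $\hat\theta$ be the maximum
likelihood estimator from the other observations. Form the normal scores
$\zeta_j=\Phi^{-1}\{G_{\hat\theta}(Y_{\tau_j}|\X_{\tau_j})\}$, $j=1,\ldots,q$.
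\item Let $T$ maximize $\sum_{i>\tau_q}\ell_i(\theta)+\sqrt m\,\zeta^\top\theta$
over $\Theta$.
\item Put $J_i=m\,\mathrm{Id}+\sum_{j=i}^nI_j(T)$. Starting from
$\theta_{\tau_q+1}=T$, set
\begin{equation}\label{eq:update}
\theta_{i+1}=\theta_i-J_{i+1}^{-1}\dot\ell_i(\theta_i).
\end{equation}
If this value is outside $\Theta$ or farther than $\rho$ from $T$, keep
$\theta_{i+1}=\theta_i$ instead.
\item For $k=1,\ldots,K-q$, let $\hat R_k$ be the product of
$F_{\theta_i}(Y_i|\X_i)$ over run $q+k$.
\end{enumerate}
Each step is a deterministic function of the ordered data. Under the model, $T$
differs from $\hat\theta$ by $O_P(\sqrt m/n)=o_P(n^{-1/2})$. The update
\eqref{eq:update} is one scoring step that deletes observation $i$ from the fit
after it has been used. We continue the sequence $\hat R_k$ with the appended
outcomes, as before.

\begin{theorem}\label{thm:fit}
Let Assumptions \ref{as:model} and \ref{as:true} in the appendix hold, so that
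the model is correct, with parameter $\theta_0$ and information matrix $I_0$.
The total variation distance between the conditional law of
$(T,\hat R_1,\hat R_2,\ldots)$ given the covariates and
$$N\{\theta_0,(nI_0)^{-1}\}\otimes\mathrm{Unif}(0,1)\otimes\mathrm{Unif}(0,1)
\otimes\cdots$$
converges to zero in probability. Moreover, if $R_k$ is computed at $\theta_0$,
then $K^{-1}\sum_{k\le K-q}|\hat R_k-R_{q+k}|=O_P(\rho)$.
\end{theorem}

To use the theorem, take
$k_n=\lfloor\sum_i\{1-F_T(0|\X_i)\}-n^{2/3}\rfloor$. With probability tending
to one, $k_n\le K-q$, and $k_n/K\to1$ in probability. Given $T$ and the
covariates, the first $k_n$ residuals can be treated as a uniform sample. The
approximation holds uniformly over all tests, including tests based on
extremes, spacings, serial patterns or visual inspection. No bootstrap is
required.

One might ask for residuals that are exact after estimation as well. In the
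most common two-part model, these could not check the zero part at all.

\begin{proposition}\label{prop:basu}
Fix covariates whose $2^n$ subset sums are distinct, as holds almost surely if
one covariate is continuous. Let the outcomes be independent, with
$\Pr(Y_i>0)=\mathrm{logit}^{-1}(\x_i^\top\beta)$ for $\beta$ in an open set and
with fixed laws for the positive amounts. If the law of a statistic does not
depend on $\beta$, then it is the same under every distribution of the pattern
of zeros. The same holds for its conditional law given $K$.
\end{proposition}

\section{Detection of Misspecification}\label{sec:mis}

We describe a uniform QQ plot by the distribution function of the residuals,
whose graph is its reflection in the diagonal.

First consider a given model and independent, identically distributed data in
their original order. Let $V=F(Y|\X)$, and let $H$ be the distribution function
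of a run residual. By \eqref{eq:rec},
$$H(s)=\Pr(Y>0,V\le s)+\E\,[1(Y=0)H\{\min(s/V,1)\}].$$
Replacing $H$ on the right by the identity gives the distribution function of
the jittered residual. The two therefore differ by at most
$\Pr(Y=0)\sup_s|H(s)-s|$. So the run residuals depart from uniformity by at
least half as much as the jittered residuals, and the two plots miss the same
alternatives.

To see the remaining alternatives, sort the data by $\iota(\X_i)$, where $\iota$
is any Borel injection into the real line, such as the one that interleaves the
digits of the coordinates. Ties stay in their original order. The vector $\X$
may include variables that the model omits. The simplest \emph{neighbor
residual} is
\begin{equation}\label{eq:d1}
D_k=2\min\{|\hat R_k-\hat R_{k-1}|,\;1-|\hat R_k-\hat R_{k-1}|\},
\end{equation}
twice the distance between consecutive run residuals on a circle of unit
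length. Under a wrong model, neighbors share the same error and tend to lie too
close together, whatever the direction of that error.

More generally, fix $L\ge1$ and let $w_L$ be the density on $[0,1]$ proportional
to $\exp(\sqrt L\cos2\pi v)$, extended periodically. Define
\begin{equation}\label{eq:psi}
\psi_L(u;u_1,\ldots,u_L)=\Leb\{v\in[0,1]:\hat h(v)\ge\hat h(u)\},\qquad
\hat h(v)=\frac1L\sum_{j=1}^Lw_L(v-u_j),
\end{equation}
and $D_k=\psi_L(\hat R_k;\hat R_{k-1},\ldots,\hat R_{k-L})$. The case $L=1$ is
\eqref{eq:d1}. Let $\hat C_L$ be the empirical distribution function of $D_k$,
$L<k\le K-q$.

\subsection{Theoretical Properties}

Let $H_{\x,\theta}$ be the law of a run residual computed with
$F_\theta(\cdot|\x)$ from independent draws of the true law of $Y$ given
$\X=\x$. Let $\X^+$ have the law of $\X$ given $Y>0$, and given $\X^+$, let
$U_0,\ldots,U_L$ be independent with law $H_{\X^+,\theta}$. Put
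$$C_{L,\theta}(s)=\Pr\{\psi_L(U_0;U_1,\ldots,U_L)\le s\},\qquad
C^*_\theta(s)=\E\sup_{\Leb(A)=s}H_{\X^+,\theta}(A).$$
By Theorem \ref{thm:exact}(b), $C^*_\theta(s)$ is the average power of the most
powerful level $s$ test of the model based on one run.

\begin{theorem}\label{thm:power}
Let the fitted family satisfy Assumption \ref{as:model}. Let the true law of $Y$
given $\X$ be any law on $[0,\infty)$ that has a density on $(0,\infty)$ and
satisfies $\Pr(Y>0|\X)>0$ almost surely.
\begin{enumerate}[(a)]
\item Under Assumption \ref{as:true}, for each $L$, the process
$\sqrt K\{\hat C_L(s)-s\}$ converges weakly to the standard Brownian bridge.
\item Whether or not the model is correct, for each $L$,
$\sup_s|\hat C_L(s)-C_{L,T}(s)|\to0$ in probability. The curve $C_{1,\theta}$ is
the diagonal if and only if $F_\theta$ is the true conditional distribution
function. If no $\theta\in\Theta$ is correct, then for some $c>0$,
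$$\Pr\Big[\sup_s\{\hat C_1(s)-s\}>c\Big]\to1.$$
\item For every $\theta$, $C_{L,\theta}\to C^*_\theta$ uniformly as
$L\to\infty$. Conversely, let $\tilde R_k$ be any $\cF_{\tau_k}$-measurable
residuals that, under $F_\theta$, are uniform and independent of
$\cF_{\tau_{k-1}}$. Then, for each $s\in(0,1)$,
$$K^{-1}\sum_{k\le K}1(\tilde R_k\le s)\le C^*_\theta(s)+o_P(1).$$
\end{enumerate}
\end{theorem}

A given predictive model is covered by taking $\Theta$ to be a single point and
$q=0$. By (a) and (b), the QQ plot of \eqref{eq:d1} with Kolmogorov's band is an
asymptotically exact and consistent test. It detects wrong distribution
families, wrong links, missing interactions and omitted components of $\X$,
including \eqref{eq:blind}. The competitors in (c) may be designed with full
knowledge of the true law, whereas $\psi_L$ uses none.

\section{Conclusions}\label{sec:conc}

Each positive outcome carries enough continuous variation to absorb the zeros
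that precede it. This gives one exactly uniform residual per positive outcome.
Estimation costs one residual per parameter, as in the normal linear model, and
comparing neighbors makes a straight QQ plot equivalent to a correct model.

The proofs do not require that an atom be present. They also give $n-q$
residuals for regular regression models with continuous outcomes. Atoms at other
locations, such as policy limits, can be handled by
$r_i=F_i(Y_i-)+\{F_i(Y_i)-F_i(Y_i-)\}r_{i+1}$. Theorem \ref{thm:exact}(a) then
holds with the same proof, with runs ending at outcomes that are not atoms. For
purely discrete outcomes, every statistic is discrete given the covariates, so
exact residuals do not exist.

There are limitations. Like other recursive residuals, ours depend on the
ordering, which should be fixed in advance. Theorem \ref{thm:fit} is asymptotic
with $q$ fixed, and the conditions \eqref{eq:tune} were chosen to keep the proof
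simple. Theorem \ref{thm:power} concerns fixed alternatives. The departure of
\eqref{eq:d1} from uniformity is quadratic in the model error, so it should be
plotted alongside the run residuals. We have not studied finite-sample power
numerically.

\appendix
\section{Proofs}

\begin{assumption}\label{as:model}
Before ordering, the pairs $(\X_i,Y_i)$ are independent and identically
distributed. The set $\Theta$ is compact and convex. Each $F_\theta(\cdot|\x)$ has
a strictly positive density $f_\theta(\cdot|\x)$ on $[0,\infty)$ with respect to
Lebesgue measure plus a unit mass at zero, and
$\sup_{\x,\theta}f_\theta(0|\x)<1$. The function $\log f_\theta(y|\x)$ is three
times continuously differentiable in $\theta$. On $\Theta$, its first three
derivatives are bounded in norm by a function $M(\x,y)\ge1$ with
$\sup_{\x,\theta}\E_\theta(M^4|\x)<\infty$. Given $\X_i$, we have
$\E_\theta\dot\ell_i(\theta)=0$ and
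$\E_\theta\dot\ell_i(\theta)\dot\ell_i(\theta)^\top
=-\E_\theta\ddot\ell_i(\theta)=I_i(\theta)$.
\end{assumption}

\begin{assumption}\label{as:true}
The data follow $F_{\theta_0}$ for an interior point $\theta_0$ of $\Theta$. The
matrix $I_0=\E I_1(\theta_0)$ is positive definite, and
$\kappa(\theta)=\E\{\ell_1(\theta_0)-\ell_1(\theta)\}>0$ for $\theta\ne\theta_0$.
These expectations are taken before ordering.
\end{assumption}

These are conditions of the usual Cram\'er type. With bounded covariates and a
compact parameter set, a polynomial in $y$ and $|\log y|$ serves as $M$ for Tobit
models, Tweedie models with a fixed power, and two-part gamma or lognormal
models. For GB2 amounts, a polynomial in $|\log y|$ suffices.

Below, $C$ denotes a constant that may change from line to line. Integrating the
derivative of $f_\theta$ along a segment gives, for any function $g$,
\begin{equation}\label{eq:lip}
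|\E_\theta(g|\x)-\E_{\theta'}(g|\x)|\le|\theta-\theta'|\sup_{\vartheta}
\E_\vartheta(|g|M\,|\,\x).
\end{equation}
Hence $F_\theta(y|\x)$, $I_i(\theta)$ and, in total variation,
$G_\theta(\cdot|\x)$ are uniformly Lipschitz in $\theta$. The factors in
\eqref{eq:run} lie in $[0,1]$. So if $R_k$ and $R_k'$ are computed from two
parameter sequences that differ by at most $\eta$ at every position, then
\begin{equation}\label{eq:stable}
\sum_{k\le K}|R_k-R_k'|\le Cn\eta.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(a) The claim about $r_i$ is clear for $i>n$. Suppose that $r_{i+1}$ is uniform
and independent of $\cF_i$, and condition on $\cF_{i-1}$. With probability $p_i$
we have $Y_i=0$, and then $r_i$ is uniform on $(0,p_i)$. Otherwise $G_i(Y_i)$ is
uniform, and $r_i$ is uniform on $(p_i,1)$. Thus $r_i$ is conditionally uniform,
and the claim follows by backward induction.

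Each $\tau_k$ is a stopping time bounded by $n+k$. Splitting according to the
value of $\tau_{k-1}$ shows that $R_k=r_{\tau_{k-1}+1}$ is uniform and independent
of $\cF_{\tau_{k-1}}$. By the product formula \eqref{eq:run},
$R_1,\ldots,R_{k-1}$ are $\cF_{\tau_{k-1}}$-measurable. This proves (a).

(b) Almost surely, $Y_i=\inf\{y\ge0:F_i(y)\ge r_i\}$. If this value is zero, then
$r_{i+1}=r_i/p_i$. Otherwise $r_{i+1}$ is the next run residual. We can thus
recover the outcomes one at a time. When the list is exhausted, the remaining
outcomes are zero.

(c) The stated vector equals $(R_1,\ldots,R_k)$ unless $K<k$, so its distance is
at most $\Pr(K<k)$. It is regular because, on a fixed pattern of zeros, each
entry is a monotone function of one amount.

Conversely, let $\Psi$ be regular and fix a pattern with $j<k$ positive amounts.
Every point of differentiability lies, for some integer $a$, in
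$$A_a=\{y\in(0,\infty)^j:|\Psi(y')-\Psi(y)|\le a|y'-y|
\text{ whenever }|y'-y|<1/a\}.$$
The map $\Psi$ is Lipschitz on each subset of $A_a$ of diameter less than $1/a$.
As $j<k$, the set $\Psi(A_a)$ is Lebesgue null in $\mathbb R^k$. The amounts have
a joint density, so the law of $\Psi$ puts mass at least $\Pr(K<k)$ on a null set.
\end{proof}

We turn to Theorem \ref{thm:fit}. Condition on the covariates and on
$\tau_1,\ldots,\tau_q$. The later outcomes are still independent and follow the
model. Since the zero probabilities are bounded away from one, $\tau_q$ is
bounded in probability uniformly in the covariates, and it suffices to treat
fixed values of $\tau_1,\ldots,\tau_q$. For almost every covariate sequence,
\begin{equation}\label{eq:design}
\frac1n\sum_iI_i(\theta_0)\to I_0,\qquad
\frac1n\sum_i\E_{\theta_0}\{\ell_i(\theta_0)-\ell_i(\theta)|\X_i\}\to\kappa(\theta)
\quad\text{for all }\theta.
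\end{equation}
Neither reordering nor deleting boundedly many terms affects these limits. We
fix such a sequence and relabel the observations after $\tau_q$ as $1,\ldots,n$;
the bounded change in $n$ is immaterial. Write $\ell=\sum_i\ell_i$ and
$M_i=M(\X_i,Y_i)$.

For $t\in\Theta$, let $Q_t$ be the following law of the outcomes. Run Step 3 of
Section \ref{sec:fit} with the fixed value $t$ in place of $T$, and draw each
$Y_i$, given the past, from $f_{\theta_i}(\cdot|\X_i)$. Under $Q_t$ the sequence
$\theta_i$ is predictable, so Theorem \ref{thm:exact} applies exactly. We show
that $Q_t$ approximates the law of the data given $T=t$.

\begin{lemma}\label{lem:lln}
Suppose that $Y_i$ has conditional density $f_{\theta_i}(\cdot|\X_i)$, where
$\theta_i\in\Theta$ is predictable and $|\theta_i-\theta_0|\le\eta_n\to0$. Then,
uniformly in $\theta\in\Theta$,
$$n^{-1}\{\ell(\theta)-\ell(\theta_0)\}=-\kappa(\theta)+o_P(1),\qquad
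\|n^{-1}\ddot\ell(\theta)+I_0\|\le C|\theta-\theta_0|+o_P(1).$$
\end{lemma}

\begin{proof}
Fix $\theta$. The averages of $\ell_i(\theta)-\ell_i(\theta_0)$, of
$\ddot\ell_i(\theta_0)$ and of $M_i$ differ from the averages of their conditional
means by $O_P(n^{-1/2})$, since the conditional variances are bounded. By
\eqref{eq:lip}, those means are within $C\eta_n$ of their values under
$\theta_0$. Now apply \eqref{eq:design}. Uniformity follows because $\ell/n$ and
$\ddot\ell/n$ have Lipschitz constant $n^{-1}\sum_iM_i\le C+o_P(1)$.
\end{proof}

\begin{lemma}\label{lem:bridge}
Fix $h\in\mathbb R^q$, and let $t=\theta_0+h/\sqrt n$, $S=\dot\ell(t)$ and
$\Lambda=\sum_i\{\ell_i(\theta_i)-\ell_i(t)\}$. Under $Q_t$,
\begin{equation}\label{eq:bridge}
\Lambda=-\frac{|S|^2}{2m}+\frac12\log\det(J_1/m)+o_P(1),
\qquad S=o_P(\sqrt n).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:tune}, $\sqrt n\rho\to\infty$, and each of $\sqrt n/m$, $n\rho/m$ and
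$\sqrt n\rho^2$ tends to zero. Write $\delta_i=\theta_i-t$,
$u_i=\dot\ell_i(\theta_i)$ and $I_i=I_i(t)$. Then $\delta_1=0$ and
$|\delta_i|\le\rho$, and the $u_i$ are martingale differences. The martingale
$\sum_iJ_{i+1}^{-1}u_i$ has second moment at most $Cn/m^2=o(\rho^2)$. By Doob's
inequality, with probability tending to one no update is skipped, so that
$\delta_{i+1}=\delta_i-J_{i+1}^{-1}u_i$ for all $i$. On this event, since
$J_i=J_{i+1}+I_i$,
\begin{align*}
J_{i+1}\delta_{i+1}&=J_i\delta_i-(u_i+I_i\delta_i),\\
\delta_{i+1}^\top J_{i+1}\delta_{i+1}&=\delta_i^\top J_i\delta_i
-(2u_i^\top\delta_i+\delta_i^\top I_i\delta_i)+u_i^\top J_{i+1}^{-1}u_i.
\end{align*}
Summing, and using $J_{n+1}=m\,\mathrm{Id}$, gives
\begin{align}
\sum_i(u_i+I_i\delta_i)&=-m\delta_{n+1},\label{eq:t1}\\
\sum_i(2u_i^\top\delta_i+\delta_i^\top I_i\delta_i)
&=-m|\delta_{n+1}|^2+\sum_iu_i^\top J_{i+1}^{-1}u_i.\label{eq:t2}
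\end{align}

The matrices $\ddot\ell_i(\theta_i)+I_i(\theta_i)$ and
$u_iu_i^\top-I_i(\theta_i)$ are martingale differences with bounded second
moments, and $\|I_i(\theta_i)-I_i\|\le C\rho$. Expanding $\ell_i(t)$ and
$\dot\ell_i(t)$ about $\theta_i$, we therefore obtain
\begin{align*}
\Lambda&=\sum_i(u_i^\top\delta_i+\tfrac12\delta_i^\top I_i\delta_i)
+O_P(\sqrt n\rho^2+n\rho^3),\\
S&=\sum_i(u_i+I_i\delta_i)+O_P(\sqrt n\rho+n\rho^2).
\end{align*}
By \eqref{eq:t1}, $S=-m\delta_{n+1}+O_P(n\rho^2)$, and so
$$|S|^2/m=m|\delta_{n+1}|^2+O_P(n\rho^3+n^2\rho^4/m)=m|\delta_{n+1}|^2+o_P(1).$$
Also $\log\det J_i-\log\det J_{i+1}=\mathrm{tr}(J_{i+1}^{-1}I_i)+O(m^{-2})$, so
$$\sum_iu_i^\top J_{i+1}^{-1}u_i=\sum_i\mathrm{tr}(J_{i+1}^{-1}I_i)
+O_P\Big(\frac{\sqrt n}m+\frac{n\rho}m\Big)=\log\det(J_1/m)+o_P(1).$$
Substituting into \eqref{eq:t2} proves the first claim.

Finally, $e^{-\Lambda}$ is a likelihood ratio with mean one under $Q_t$. By
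Markov's inequality, $-\Lambda$ is bounded above in probability. The first claim
then gives $|S|^2\le m\{q\log(Cn/m)+O_P(1)\}=o_P(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fit}]
Given the later outcomes, the $q$ amounts set aside are independent with laws
$G_{\theta_0}$. If their laws were $G_{\hat\theta}$, then $\zeta$ would be standard
normal. Thus the conditional law of $\zeta$ is within $C|\hat\theta-\theta_0|$ of
$N(0,\mathrm{Id})$ in total variation. Lemma \ref{lem:lln} with
$\theta_i=\theta_0$ shows that $\hat\theta$ is consistent. At a cost of $o(1)$, we
may therefore take $\zeta$ to be standard normal and independent of
$Y=(Y_1,\ldots,Y_n)$.

For fixed $y$, let $E_y$ be the set of interior points $t$ such that $t$ is the
unique maximizer of $\ell(\theta)-\dot\ell(t)^\top\theta$ over $\Theta$. The
continuously differentiable map $t\mapsto-\dot\ell(t)$ is injective on $E_y$, and
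for $t\in E_y$ we have $T=t$ when $\sqrt m\,\zeta=-\dot\ell(t)$. By a change of
variables, the law of $(T,Y)$ is bounded below by the measure with density
$$a(t,y)=e^{\ell(\theta_0)}(2\pi m)^{-q/2}e^{-|\dot\ell(t)|^2/(2m)}\,
|\det\ddot\ell(t)|\,1(t\in E_y).$$
Let $\nu$ be the density of $N\{\theta_0,(nI_0)^{-1}\}$. On $t\in\Theta$, which
has $\nu$-probability tending to one, the law $\nu(t)\,dt\,Q_t(dy)$ has density
$b(t,y)=\nu(t)e^{\ell(t)+\Lambda}$.

Fix $h$, let $t=\theta_0+h/\sqrt n$, and work under $Q_t$. By Lemma \ref{lem:lln},
there is a fixed ball about $\theta_0$ on which $\ell$ is strictly concave with
probability tending to one. Outside that ball $\kappa$ is bounded away from zero,
and $S=o_P(n)$. Hence $t\in E_Y$ with probability tending to one. The two lemmas
also give
$$\ell(\theta_0)-\ell(t)=-\tfrac12h^\top I_0h+o_P(1),\qquad
-\ddot\ell(t)/n=I_0+o_P(1),$$
and $J_1/n\to I_0$. Using \eqref{eq:bridge}, we find
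\begin{align*}
\log\frac{a(t,Y)}{b(t,Y)}
&=-\tfrac12h^\top I_0h-\tfrac q2\log2\pi-\tfrac12\log\det J_1
+\log\det(nI_0)-\log\nu(t)+o_P(1)\\
&=o_P(1).
\end{align*}
By dominated convergence in $h$, $\iint\min(a,b)\to1$. So the law of $(T,Y)$ is
within $o(1)$ of $\nu(t)\,dt\,Q_t(dy)$ in total variation.

Under both laws, the residuals are the same function of $(t,y)$ and the appended
outcomes. Under $Q_t$ they are independent and uniform for every $t$, by Theorem
\ref{thm:exact}(a). This proves the first assertion. The second follows from
\eqref{eq:stable}, because $|\theta_i-\theta_0|\le\rho+|T-\theta_0|=O_P(\rho)$
and $K/n\to\Pr(Y>0)>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:basu}]
Take an event determined by the statistic, with probability $c$ for every
$\beta$. Let $c_A$ be its conditional probability given that the positive
outcomes are those indexed by $A$. This does not involve $\beta$, and
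$$\sum_A(c_A-c)\exp\Big(\beta^\top\sum_{i\in A}\x_i\Big)=0$$
on an open set. Exponentials with distinct exponents are linearly independent,
so $c_A=c$ for every $A$. For the statement given $K=k$, restrict the sum to sets
of size $k$.
\end{proof}

The last lemma says that consecutive runs in the sorted sample behave like
independent runs at a common covariate value. We return to the original
labeling and no longer condition on the covariates.

\begin{lemma}\label{lem:local}
In the setting of Theorem \ref{thm:power}, attach to each observation a mark
$Z_i$, a fixed measurable Euclidean function of $(\X_i,Y_i)$. Let $\phi$ be a
bounded function of $L+1$ consecutive runs, $L\ge0$, that is continuous in the
marks for each choice of run lengths. Its average over the sorted sample
converges in probability to its expectation for $L+1$ runs drawn independently
at the common covariate value $\X^+$.
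\end{lemma}

\begin{proof}
Include $1(Y_i>0)$ in the mark. Let $\xi_i$ be the randomized probability
integral transform of $\iota(\X_i)$. It is uniform, and $\X_i$ is almost surely a
measurable function of it, because $\iota$ is a Borel injection. Sorting by
$\xi_i$ gives a sample with the same law as ours, since tied observations are
conditionally exchangeable. Let $\mu_\xi$ be the law of the mark given $\xi$.

We claim that, for fixed $N$, the empirical law of the sorted windows
$(Z_{i+1},\ldots,Z_{i+N})$ converges weakly in probability to
$\int_0^1\mu_\xi^{\otimes N}d\xi$. It suffices to consider products
$\prod_j\phi_j(Z_{i+j})$ of continuous functions bounded by one. Given all the
$\xi_i$, the marks are independent. The average of such a product then has
variance $O(1/n)$ and mean $n^{-1}\sum_i\prod_jg_j(\xi_{(i+j)})$, where
$g_j(\xi)=\int\phi_j\,d\mu_\xi$. For continuous $g_j$, this mean tends to
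$\int\prod_jg_j$, because the largest spacing tends to zero. In general, replace
each $g_j$ by a continuous function bounded by one and within $\epsilon$ in $L^1$.
By the law of large numbers, this changes the mean by at most
$N\epsilon+o_P(1)$. The claim follows.

Apart from boundedly many terms at the ends of the sample, a string of $L+1$ runs
of total length less than $N$ lies in the window that starts at the preceding
positive outcome. Its contribution is a bounded continuous function of that
window. There are at most $(L+1)n/N$ longer strings. Let $n\to\infty$ and then
$N\to\infty$. The sum of $\phi$ divided by $n$ converges to its expectation at
the common value $\X$, weighted by $\Pr(Y>0|\X)$. Divide by $K/n\to\Pr(Y>0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
The function $\hat h$ in \eqref{eq:psi} is analytic. It is not constant, because
no Fourier coefficient of $w_L$ vanishes and a finitely supported law is not
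uniform. Its level sets in $[0,1]$ are therefore finite. It follows that
$\psi_L$ is jointly continuous, and that $\{u:\psi_L\le s\}$ is an upper level set
of $\hat h$ of measure $s$.

(a) If the $\hat R_k$ were independent and uniform, each $D_k$ would be uniform
given the earlier run residuals. The $D_k$ would then be independent and uniform.
By Theorem \ref{thm:fit}, they can be coupled to equal such a sequence with
probability tending to one. Donsker's theorem holds at any random sample size
whose ratio to $n$ converges in probability to a positive constant
\citep{pyke}. This gives (a).

(b) For continuous $\phi$ and fixed $\theta$, apply Lemma \ref{lem:local} to
$\phi\circ\psi_L$, with marks $F_\theta(Y_i|\X_i)$. The average of $\phi(D_k)$
computed at $\theta$ converges to $\int\phi\,dC_{L,\theta}$. By
\eqref{eq:stable} and uniform continuity of $\phi\circ\psi_L$, moving all
parameters by at most $\eta$ changes this average by an amount that tends to zero
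with $\eta$, uniformly on the event $K\ge n\Pr(Y>0)/2$. Hence $C_{L,\theta}$ is
weakly continuous in $\theta$, the convergence is uniform over the compact set
$\Theta$, and the $\theta_i$ may be replaced by $T$. Dropping $q$ runs has no
effect on the limit.

Since $f_\theta>0$, the true law of a run is absolutely continuous with respect
to its law under the model. So $H_{\x,\theta}$ has a density $h_{\x,\theta}$, and
$C_{L,\theta}$ is continuous in $s$. Weak convergence to a continuous
distribution function is uniform. Together with compactness of $\Theta$, this
gives $\sup_s|\hat C_L(s)-C_{L,T}(s)|\to0$ in probability.

For $u\in[0,1]$, let
$B(u)=u^2-u+1/6=\sum_{j\ge1}\cos(2\pi ju)/(\pi j)^2$. Integration by parts and
\eqref{eq:d1} give
\begin{align}
\int_0^1(1-s)\{C_{1,\theta}(s)-s\}\,ds&=2\int_0^1B(s/2)\,dC_{1,\theta}(s)\notag\\
&=\sum_{j\ge1}\frac2{\pi^2j^2}\,
\E\Big|\int_0^1e^{2\pi\mathrm{i}ju}\,dH_{\X^+,\theta}(u)\Big|^2.\label{eq:watson}
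\end{align}
The laws of $\X^+$ and $\X$ have the same null sets. So \eqref{eq:watson} vanishes
if and only if $H_{\x,\theta}$ is uniform for almost every $\x$. The first outcome
of a run is the $F_\theta(\cdot|\x)$-quantile of its run residual. Thus, if
$H_{\x,\theta}$ is uniform, that outcome has law $F_\theta(\cdot|\x)$. Conversely,
if $F_\theta$ is correct, then $H_{\x,\theta}$ is uniform by Theorem
\ref{thm:exact}(a), and $C_{1,\theta}$ is the diagonal. If no $\theta$ is correct,
\eqref{eq:watson} is positive and continuous on $\Theta$, and so it is bounded
away from zero. This completes (b).

(c) Fix $\x$, write $h=h_{\x,\theta}$, and form $\hat h$ from $L$ independent draws
of $h$. The set $\hat A=\{u:\psi_L\le s\}$ maximizes $\int_A\hat h$ among sets of
measure $s$. Therefore
$$0\le\sup_{\Leb(A)=s}\int_Ah-\int_{\hat A}h\le2\|\hat h-h\|_1.$$
The kernels $w_L$ form an approximate identity on the circle, and
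$\|w_L\|_\infty=O(L^{1/4})$. Hence
$\E\|\hat h-h\|_1\le\|w_L*h-h\|_1+(\|w_L\|_\infty/L)^{1/2}\to0$. Dominated
convergence in $\x$ proves the first assertion.

For the converse, let $\lambda_k$ be the product over run $k$ of the ratios of
the true density to $f_\theta$. Condition on $\cF_{\tau_{k-1}}$, and let $\Pr$ and
$\E$ refer to the true law. For any $c\ge0$,
\begin{equation}\label{eq:np}
\Pr(\tilde R_k\le s)=\E_\theta\{\lambda_k1(\tilde R_k\le s)\}
\le cs+\E_\theta(\lambda_k-c)_+=cs+\E(1-c/\lambda_k)_+.
\end{equation}
For a run drawn at a single covariate value $\x$, the run residual determines
the run. By the Neyman-Pearson lemma, the infimum of the right side over
$c\in[0,1/s]$ is then $\sup_{\Leb(A)=s}H_{\x,\theta}(A)$. Choose a measurable
$c(\x)\in[0,1/s]$ that attains this infimum within $\epsilon$, and use
$c_k=c(\X_{\tau_{k-1}+1})$ in \eqref{eq:np}. Doob's inequality for martingales
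with bounded increments gives
$$\sum_{k\le K}1(\tilde R_k\le s)\le\sum_{k\le K}\{c_ks+(1-c_k/\lambda_k)_+\}
+O_P(\sqrt n).$$
Apply Lemma \ref{lem:local} with $L=0$, taking as marks $c(\X_i)$ and the ratio
of $f_\theta$ to the true density. The right side divided by $K$ is at most
$C^*_\theta(s)+\epsilon+o_P(1)$. Since $\epsilon$ is arbitrary, (c) follows.
\end{proof}

\end{document}
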